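# ON THE COMPLEXITY OF STABLE AND QUASI-STABLE QUADRATIC BOOLEAN PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vector lexicographic problem in $n$ Boolean variables with linear-quadratic criteria and coefficients in $[-1,1]$. The feasible set is the set of assignments, or any set that has a linear optimization oracle and polytope edges of bounded length. If the stability radius or the quasi-stability radius is at least $\rho$, an exact optimum is found in time $\exp(O(\rho^{-2}\log^2 n))$. In the same time the quasi-stability radius of any scalar problem is estimated within $\rho/3$. Under the randomized Satisfiability Hypothesis, both tasks require time $\exp(\min\{N,\rho^{-2}\log^2N\}^{1-o(1)})$ for the general quadratic assignment problem of order $N$. This holds for every constant $\rho\in(0,1)$ and for all sufficiently regular decreasing functions $\rho(N)$.

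**MSC 2020.** 90C31, 90C20, 90C29, 68Q17.

The present work continues the study of stability radii of discrete optimization problems (see the survey [1]). In [2] Emelichev and Nikulin gave exact formulas for two such radii of a vector lexicographic quadratic Boolean problem. In [3] they bounded the stability radius of the Pareto set in Hölder norms. The formulas of [2] involve the optimal set and an enumeration of all feasible solutions. For polynomially solvable scalar linear problems the enumeration can be avoided [4]. Quadratic problems are NP-hard, and this leaves two questions. How much work is needed to estimate the radius? Does a problem become easier when its radius is large?

We answer both questions for the quadratic assignment problem, up to a factor $1+o(1)$ in the exponent of the quantity
$$\Lambda=\min\{N,\ \rho^{-2}\log^2N\}.$$
Here $N$ is the order of the problem, and $\rho$ is the radius, or the required accuracy, relative to the largest coefficient. Time $\exp(O(\Lambda\log\Lambda))$ suffices. The algorithm (Theorem 1) also applies to vector problems, and to the Boolean cube and matroids. Under the randomized Satisfiability Hypothesis and mild regularity of $\rho(N)$, time $\exp(O(\Lambda^{1-\gamma}))$ does not suffice for any $\gamma>0$ (Theorem 2). Thus, under this hypothesis, stability begins to help at radius $N^{-1/2+o(1)}$. There is no polynomial algorithm even if the optimum survives all perturbations of up to 99.9% of the largest coefficient.

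Whether stable instances are easy was asked by Bilu and Linial [5] for multiplicative perturbations. In that model, sampling solves dense stable instances of maximum cut [6], and lower bounds for stable clustering were studied in [7]. Our descent procedure follows the certified algorithms of [8]. Sampling combined with linear programming approximates the quadratic assignment problem within $\varepsilon N^2$ in time $N^{O(\varepsilon^{-2}\log N)}$ [9], and [10] gives a general framework for such results. To obtain exact optima we make the error proportional to the distance from the current solution.

The closest lower bounds concern approximation of the value of a free game and carry no promise of stability. They begin with the birthday repetition of Aaronson, Impagliazzo and Moshkovitz [11], who asked whether the exponent must grow as $\varepsilon^{-2}$. Golowich [12], using a construction of Hadamard type, gave a conditional positive answer for $\varepsilon\ge 2^{-c\sqrt{\log N}}$. We also use a Hadamard matrix, and Corollary 3 removes this restriction on $\varepsilon$ under our hypothesis. The main new difficulty is to make an optimum stable without knowing it.

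## 1. BASIC DEFINITIONS

Write $[m]=\{1,\dots,m\}$ and $\mathbf E^n=\{0,1\}^n$, $n\ge2$. Logarithms are binary. On a set $X\subseteq\mathbf E^n$ with $|X|>1$ we minimize the criteria
$$f_k(x)=\langle A_kx,x\rangle+\langle b_k,x\rangle,\qquad k\in[m].$$
The *lexicographic set* $L^m$ consists of the points of $X$ that are lexicographically minimal for at least one ordering of the criteria.

Perturb every entry of all $A_k$ and $b_k$ by less than $\varepsilon$. The *stability radius* $\rho_1$ is the supremum of those $\varepsilon$ for which no such perturbation adds a point to $L^m$. The *quasi-stability radius* $\rho_2$ is the supremum of those $\varepsilon$ for which no such perturbation removes a point from $L^m$. The supremum of the empty set is zero. Put
$$D(x,x')=\sum_{i,j}|x_ix_j-x_i'x_j'|+\|x-x'\|_1=\|x\|_1^2+\|x'\|_1^2-2\langle x,x'\rangle^2+\|x-x'\|_1,$$
$$r_k(x)=\min_{x'\in X\setminus\{x\}}\frac{f_k(x')-f_k(x)}{D(x,x')}.$$
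Theorems 1 and 2 of [2] state that
$$\rho_1=\min_{x\in X\setminus L^m}\ \min_{k\in[m]}\,(-r_k(x)),\qquad \rho_2=\min_{x\in L^m}\ \max_{k\in[m]}\ r_k(x),\tag{1}$$
where $\rho_1=\infty$ if $L^m=X$.

A problem is *normalized* if all entries of $A_k$ and $b_k$ are rational numbers in $[-1,1]$. Both radii are homogeneous in the data, so normalization only fixes the unit of measurement.

We call $X$ *admissible* in either of two cases.

(a) $X$ is the set of $N\times N$ permutation matrices, so that $n=N^2$. For $m=1$ this is the *quadratic assignment problem of order $N$*, in its general form.

(b) $X$ is given by an oracle that minimizes linear functions over it, and adjacent vertices of $\operatorname{conv}X$ differ in at most $\kappa$ coordinates, where $\kappa$ is a fixed constant.

Case (b) includes the cube ($\kappa=1$), and the bases or independent sets of a matroid ($\kappa=2$), for instance spanning trees. In all running times we omit a factor polynomial in the input length, and an oracle call counts as one step.

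The lower bounds use the randomized form of the hypothesis of Stearns and Hunt [13].

**Hypothesis rSH.** For no $\gamma>0$ can a bounded-error randomized algorithm decide satisfiability of CNF formulas of length $s$ in time $O(2^{s^{1-\gamma}})$.

This hypothesis is consistent with the recent refutations of the Exponential Time Hypothesis; see [14].

## 2. PROPERTIES AND LEMMAS

The identity $|s-t|=s+(1-2s)t$ for Boolean $s,t$ and the definition of $D$ give the first property.

**Property 1.** *For fixed $x$, the function $D(x,\cdot)$ coincides on $\mathbf E^n$ with a constant plus a linear-quadratic function with coefficients $\pm1$. In a normalized problem $|f_k(x)-f_k(x')|\le D(x,x')$, and hence $|r_k(x)|\le1$.*

In particular, $r_k(x)\ge-\varepsilon$ means that $x$ minimizes the perturbed criterion $f_k+\varepsilon D(x,\cdot)$. This is the extremal perturbation used in [2].

**Property 2.** *If $d=\|x-x'\|_1$ and $K=\|x\|_1+\|x'\|_1$, then $K\ge d$ and $D(x,x')\ge dK/2$.*

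Indeed, put $c=\langle x,x'\rangle$, $s=\|x\|_1-c$ and $t=\|x'\|_1-c$. Then $d=s+t$, $K=2c+d$, and $D=2cd+s^2+t^2+d\ge 2cd+d^2/2$.

The next property follows from the symmetry of $D$ and from (1).

**Property 3.** *If $r_k(x)\ge\varepsilon>0$, then $x$ is the only minimizer of $f_k$, it belongs to $L^m$, and $r_k(x')\le-\varepsilon$ for all $x'\ne x$. For $m=1$ we have $\rho_1\ge\rho_2=\max_{x\in X}r_1(x)$.*

In Lemmas 1 and 2 the set $X$ is admissible, and
$$g(y)=\langle By,y\rangle+\langle c,y\rangle+\mathrm{const},$$
where the entries of $B$ and $c$ are rational numbers in $[-2,2]$. For $y\in[0,1]^n$ put $\varphi(y)=\sum_iy_i(1-y_i)$. Note that $\varphi(y)\le\|y-x\|_1$ for every $x\in\mathbf E^n$.

**Lemma 1.** *Given a rational point $y\in\operatorname{conv}X$, one can find in polynomial time a point $z\in X$ with*
$$g(z)\le g(y)+\lambda(\varphi(y)+1).$$
*Here $\lambda=O(\sqrt N)$ in case (a), and $\lambda=2\kappa$ in case (b).*

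*Proof.* In case (b) we use pipage rounding [15]. If $u$ is the difference of two adjacent vertices, then $\langle Bu,u\rangle\le2\|u\|_1^2\le2\kappa\|u\|_2^2$. Hence $G=g+2\kappa\varphi$ is concave in the direction $u$.

Take an edge of the smallest face containing $y$. The parallel line through $y$ meets this face in a segment whose ends lie in smaller faces. Move to the end with the smaller value of $G$. After at most $n$ moves we reach a vertex $z$, and $g(z)=G(z)\le G(y)$. Faces, edges and the ends of the segments can be computed from the oracle in polynomial time [16, Ch. 6]. Each move multiplies the common denominator of the coordinates by an integer of polynomial length.

In case (a) we cut alternating cycles into pieces, as in [9]. We may assume that $400\sqrt N\le N$, since for bounded $N$ any $z$ will do. Put
$$\mu_t=150\sqrt N\sum_{j=1}^t2^{-j/2}\le400\sqrt N,\qquad G_t=g+\mu_t\varphi .$$
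On matrices with entries in $[0,1]$ and total sum at most $2N$, the partial derivatives of $G_t$ are at most $11N$ in modulus.

First round the weights in a Birkhoff decomposition of $y$. This gives a doubly stochastic matrix at $l_1$-distance at most $1/N$ from $y$, with entries in $2^{-T}\mathbb Z$, where $T=O(\log N)$. The value of $G_T$ grows by at most 11. It now suffices to perform the following step for $t=T,\dots,1$. Given a doubly stochastic $y$ with entries in $\tau\mathbb Z$, $\tau=2^{-t}$, find a doubly stochastic $y'$ with entries in $2\tau\mathbb Z$ and $G_{t-1}(y')\le G_t(y)$.

Let $\nu$ be the number of entries of $y$ that are odd multiples of $\tau$. They lie in $[\tau,1-\tau]$, so $\nu\tau\le2\varphi(y)$. Each row and column contains an even number of them. Therefore, as edges of the bipartite graph of rows and columns, they split into cycles. Give the edges of every cycle alternating signs. Put $\ell=\lceil\sqrt{N/\tau}\,\rceil$, and cut each cycle longer than $2\ell$ into paths with between $\ell$ and $2\ell$ edges. We obtain signed incidence vectors $u_j$ with disjoint supports and $\|u_j\|_1\le2\ell$. At most $\nu/\ell$ of them come from paths.

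For independent random signs $\sigma_j$ let $w=y+\tau\sum_j\sigma_ju_j$. The entries of $w$ lie in $2\tau\mathbb Z\cap[0,1]$, and $w\le2y$. Moreover,
$$\mathbb E\,G_{t-1}(w)-G_{t-1}(y)\le\tau^2\sum_j\langle Bu_j,u_j\rangle\le4\tau^2\ell\nu .$$
By the method of conditional expectations, fix signs for which $G_{t-1}(w)$ is at most its mean.

Row and column sums change only at the ends of paths, so their total deviation from 1 is at most $2\tau\nu/\ell$. Decrease entries until no sum exceeds 1. Then increase entries lying in a deficient row and a deficient column until all sums equal 1. Working in steps of $2\tau$, we obtain $y'$ with $\|y'-w\|_1\le6\tau\nu/\ell$. Consequently
$$G_{t-1}(y')-G_{t-1}(y)\le\nu\tau\Bigl(4\tau\ell+\frac{66N}{\ell}\Bigr)\le148\sqrt{N\tau}\,\varphi(y)\le(\mu_t-\mu_{t-1})\varphi(y),$$
as required. □

**Lemma 2.** *Given $x\in X$ and a rational $\varepsilon\in(0,1]$, one can construct in time $\exp(O(\varepsilon^{-2}\log^2n))$ a list $Y\subseteq X$ such that*
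$$\min_{z\in Y}g(z)\le g(x')+\varepsilon D(x,x')\qquad\text{for all }x'\in X .$$

*Proof.* There is a constant $C_0$ such that $\lambda\le C_0(\|x\|_1+\|x'\|_1)^{1/2}$ for all distinct $x,x'\in X$. Let $s$ be an integer of order $\varepsilon^{-2}\log n$ with $s\ge\varepsilon^{-2}\max\{512\ln(4n),\,64C_0^2\}$.

Include in $Y$ all points of $X$ within Hamming distance $s$ of $x$. Membership of a Boolean vector in $X$ is decided by one linear minimization. Next, for every $d\in[n]$ and every sum $v$ of $s$ vectors of the form $\pm(d/s)e_i$, minimize $\langle\nabla g(x)+Bv,u\rangle$ subject to
$$x+u\in\operatorname{conv}X,\qquad\|u\|_1\le d,\qquad\|B(u-v)\|_\infty\le\varepsilon d/8.\tag{2}$$
The norm $\|u\|_1$ is linear on this domain, so this is a linear program, solvable in polynomial time [16]. If it is feasible, apply Lemma 1 to $x+u$ for an optimal $u$, and add the result to $Y$. There are at most $n(2n)^s$ programs.

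Fix $x'$, and let $d,K$ be as in Property 2. If $d\le s$, then $x'\in Y$. Otherwise write $u'=x'-x$ as a sum of $d$ vectors $\pm e_i$. Draw $s$ of them uniformly with replacement, and let $v$ be their sum multiplied by $d/s$. Each coordinate of $Bv$ is an average of $s$ independent variables in $[-2d,2d]$, and $\mathbb E\,Bv=Bu'$. By Hoeffding's inequality, $u'$ violates (2) with probability at most $2n\exp(-s\varepsilon^2/512)<1$. Fix $v$ for which $u'$ is feasible.

Every $u$ satisfying (2) has
$$|g(x+u)-g(x)-\langle\nabla g(x)+Bv,u\rangle|=|\langle B(u-v),u\rangle|\le\varepsilon d^2/8 .$$
Thus the optimal $u$ satisfies $g(x+u)\le g(x')+\varepsilon d^2/4$. Since $K\ge d>s$, rounding adds at most $\lambda(d+1)\le2C_0d\sqrt K\le\varepsilon dK/4$. The total error is at most $\varepsilon dK/2\le\varepsilon D(x,x')$. □

The other two lemmas serve the lower bound. Consider $p$ *blocks* with finite sets of *labels* $\Sigma_1,\dots,\Sigma_p$, each of size at most $q$. A *labelling* is an element $a\in\prod_i\Sigma_i$. Let $d(a,a')$ be the number of blocks in which two labellings differ. For weights $w_i:\Sigma_i\to\mathbb Z$ put $w(a)=\sum_iw_i(a_i)$.

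We need a form of the isolation lemma [17] in which the optimum is isolated by a large margin, but only with small probability. The injection in the proof is due to Ta-Shma [18].

**Lemma 3.** *For every integer $W\ge1$ one can sample weights in $\{0,\dots,W\}$, in time polynomial in $pqW$, with the following property. For any real function $\Phi$ of labellings and any $\theta>0$, with probability at least $\frac12(4pq)^{-p/W}$ some labelling $a^*$ satisfies*
$$\Phi(a^*)+\theta w(a^*)\ge\Phi(a)+\theta w(a)+\theta\,d(a,a^*)\qquad\text{for all }a.\tag{3}$$

*Proof.* Choose a dyadic number $\xi$ with $O(\log(2pqW))$ digits such that $1/(4pq)\le\xi^W\le1/(2pq)$. Let the weights be independent, equal to $j$ with probability $(1-\xi)\xi^j$ for $0\le j<W$, and equal to $W$ with probability $\xi^W$. With probability at least $1/2$ all weights are less than $W$.

For each such $w$, choose a maximizer $a^*$ of $\Phi+\theta w$ and add 1 to the weights of its $p$ labels. The new weights satisfy (3). They determine $a^*$, so the map is injective. It multiplies probabilities by at least $\xi^p\ge(4pq)^{-p/W}$. □

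A *labelling problem* has $p\ge2$ blocks with at least two labels each. It asks to maximize
$$F(a)=\sum_{i\ne j}P_{ij}(a_i,a_j),$$
where the sum is over ordered pairs and the payoffs $P_{ij}$ are rational numbers in $[-1,1]$. Put $\psi(d)=p^2-(p-d)^2$, so that $pd\le\psi(d)\le2pd$ for $0\le d\le p$. A labelling $a^*$ has *strength* $\sigma>0$ if
$$F(a^*)-F(a)\ge2\sigma\,\psi(d(a,a^*))\qquad\text{for all }a.\tag{4}$$

**Lemma 4.** *From a labelling problem and any integer $q\ge\max_i|\Sigma_i|$ one can construct, in time polynomial in $pq$, a normalized quadratic assignment problem of order $pq$ with the following properties. If a labelling $a^*$ has strength $\sigma$, then $\rho_2\ge\sigma(p-1)/(p+1)$, and $a^*$ can be read from the optimal assignment. If there are two optimal labellings, then $\rho_2=0$.*

*Proof.* Introduce a label $\bot$ all of whose payoffs are $-1$. Replacing $\bot$ in block $i$ by a label from $\Sigma_i\setminus\{a_i^*\}$ does not decrease $F$ and does not change $d(a,a^*)$. So (4) remains true. For the same reason $\max F$ is unchanged.

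Identify $\Sigma_i$ with a subset of $\mathbb Z_q$, and index rows and columns by $[p]\times\mathbb Z_q$. The cell in row $(i,s)$ and column $(i',s')$ receives the label $s'-s$ if $i'=i$ and $s'-s\in\Sigma_i$. Otherwise it receives $\bot$. For two cells in rows $(i,s)$ and $(j,t)$ with labels $\beta$ and $\beta'$, the quadratic coefficient is $-P_{ij}(\beta,\beta')$ if $i\ne j$, and 0 if $i=j$. There is no linear term.

Given a permutation matrix $x$, choose independently for each $i$ a uniformly random row $(i,s)$. Let $a_i$ be the label of the cell that $x$ selects in this row. Then $f_1(x)=-q^2\,\mathbb EF(a)$. Each labelling $a\in\prod_i\Sigma_i$ is realized by the permutation $(i,s)\mapsto(i,s+a_i)$. Thus two optimal labellings give two optimal permutations, and then $\rho_2=0$.

Now let $x^*$ realize a labelling $a^*$ of strength $\sigma$. Put $d=d(a,a^*)$ and $\bar d=\mathbb Ed$. Since $d$ is a sum of independent indicators,
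$$\mathbb E\psi(d)=\psi(\bar d)-\operatorname{Var}d\ge\psi(\bar d)-\bar d\ge(1-1/p)\psi(\bar d).$$
Hence $f_1(x)-f_1(x^*)\ge2\sigma q^2(1-1/p)\psi(\bar d)$. The matrices $x$ and $x^*$ differ in exactly $q\bar d$ rows, so
$$D(x,x^*)=2q^2\psi(\bar d)+2q\bar d\le2q^2(1+1/p)\psi(\bar d).$$
The assertion follows from (1). □

## 3. THE UPPER BOUND

**Theorem 1.** *Let the problem be normalized, $X$ admissible, $m\ge1$, and $\varepsilon\in(0,1]$ rational. Each of the following can be done deterministically in time $\exp(O(\varepsilon^{-2}\log^2n))$.*

1. *For every $k\in[m]$, find $x^k\in X$ with $r_k(x^k)\ge-\varepsilon/2$.*
2. *If $\rho_1\ge\varepsilon$, find a point of $L^m$, and decide whether any given $x\in X$ belongs to $L^m$.*
3. *If $\rho_2\ge\varepsilon$, find the whole set $L^m$.*

*Proof.* We use a test with parameters $k$, $x$ and $\theta\in[-1,1]$. Apply Lemma 2, with accuracy $\varepsilon/4$, to $g=f_k-\theta D(x,\cdot)$. Property 1 allows this. The test *rejects* if some $z\in Y$ has $g(z)<g(x)$, that is,
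$$f_k(z)-f_k(x)<\theta D(x,z).\tag{5}$$
Then $z\ne x$ and $r_k(x)<\theta$. Otherwise the test *accepts*. In that case $g(x)\le g(x')+\frac\varepsilon4D(x,x')$ for all $x'\in X$, so $r_k(x)\ge\theta-\varepsilon/4$.

To prove part 1, start at any $x\in X$ and run the test with $\theta=-\varepsilon/4$. While it rejects, replace $x$ by the point $z$ from (5). Each step decreases $f_k$ by more than $\varepsilon/4$, and the range of $f_k$ on $X$ has length at most $n^2+n$. After $O(n^2/\varepsilon)$ steps the test accepts, and the current point is $x^k$.

Let $\rho_1\ge\varepsilon$. By (1), a point $x\notin L^m$ has $r_k(x)\le-\varepsilon$ for all $k$. Hence all $x^k$ belong to $L^m$. On the other hand, a point $x\in L^m$ minimizes some $f_k$, so $r_k(x)\ge0$. Therefore $x\in L^m$ if and only if the test with $\theta=0$ accepts for some $k$. This proves part 2.

Let $\rho_2\ge\varepsilon$. By (1), each $x\in L^m$ has $r_k(x)\ge\varepsilon$ for some $k$. Property 3 gives $x=x^k$, and the test with parameters $k,x^k,\varepsilon$ accepts. Conversely, if this test accepts, then $r_k(x^k)>0$, and so $x^k\in L^m$. This proves part 3. □

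The radius itself can be estimated with no assumption of stability.

**Corollary 1.** *For a normalized scalar problem on an admissible set, $\rho_2$ can be computed within an additive error $\varepsilon\in(0,1]$ in time $\exp(O(\varepsilon^{-2}\log^2n))$.*

*Proof.* By Property 3, the number $\max\{0,r_1(x^1)\}$ lies in $[0,\rho_2]$, and it equals $\rho_2$ if $\rho_2>\varepsilon/2$. So it is within $\varepsilon/2$ of $\rho_2$. Run the test at $x^1$ for all values $\theta=-1+j\varepsilon/4\le1$, $j=0,1,\dots$. The value $-1$ is accepted, and the largest accepted value is within $\varepsilon/4$ of $r_1(x^1)$. □

## 4. THE CONSTRUCTION OF STABLE LABELLINGS

For a graph with vertex set $V$ and a vector $z\in\{-1,1\}^V$, let $\operatorname{cut}(z)$ be the number of edges whose ends have different signs. We use the following consequence of the nearly linear PCP theorem [19] and the linear-size reductions of [20].

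*There are rational constants $\Delta\in\mathbb N$ and $\alpha>0$, and a polynomial algorithm that transforms a CNF formula of length $s$ into an integer $c_0$ and a graph with $M\le s(\log s)^{O(1)}$ vertices and degrees at most $\Delta$, such that*
$$\max\operatorname{cut}\ge c_0\ \text{ if the formula is satisfiable},\qquad\max\operatorname{cut}<c_0-\alpha M\ \text{ otherwise}.\tag{6}$$

Call $z$ *good* if $\operatorname{cut}(z)\ge\max\operatorname{cut}-\alpha M$. A good cut decides which case of (6) holds. So under rSH it cannot be found in randomized time $\exp(O(M^{1-\gamma}))$ for any $\gamma>0$.

Fix such a graph and a rational constant $\delta\in(0,1/12)$, and put $W=\lceil M^\delta\rceil$. We assume that $M$ is large. Implied constants do not depend on $M$ or on the parameter $h$ below.

Both constructions use the following partition. Given an integer $h\in[M]$, put
$$\ell=\lceil\sqrt{M/h}\,\rceil,\qquad R=2\Delta\ell,$$
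so that $M\le\ell^2h\le4M$. After adding isolated vertices, split the vertices into $\ell h$ *parts* of size $\ell$. An edge shares a part with fewer than $R$ other edges. Hence the edges can be greedily divided into $R$ *classes* so that every part meets at most one edge of each class. A class has at most $\ell h$ edges.

The first construction gives a small prescribed strength with few labels.

**Lemma 5.** *Let $h\le M$ be a power of 4. There is a randomized construction of a labelling problem with $p=\Theta(\sqrt{Mh})$ and $\log q=O(\sqrt{M/h})$, running in time polynomial in $pq$, with the following property. With probability at least $\exp(-O(M\log M/W))$, some labelling has strength $\Omega(1/(W\sqrt h))$, and a good cut can be read from it.*

*Proof.* Orient the edges independently at random. Split class $j$ into $\ell$ groups of at most $h$ edges. For group $s$, let $t_{js}(z)\in\{0,\pm1\}^h$ list the numbers $(z_u-z_v)/2$ over its oriented edges $uv$, padded with zeros. Let $U$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$, that is, a scaled Hadamard matrix. For vectors $y_{js}\in\mathbb R^h$ put
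$$\Phi(z,y)=\sum_{j,s}\bigl(2\langle y_{js},Ut_{js}(z)\rangle-\|y_{js}\|_2^2\bigr)=\operatorname{cut}(z)-\sum_{j,s}\|y_{js}-Ut_{js}(z)\|_2^2.\tag{7}$$

Let $T$ be a constant integer with $T^2\ge128\Delta/\alpha$, and let $\Gamma=T^{-1}\mathbb Z\cap[-T,T]$. There are two kinds of blocks. Each part is a block, labelled by the signs of its vertices. Each pair $(j,i)\in[R]\times[h]$ is an auxiliary block, labelled by $(y_{js}(i))_{s\in[\ell]}\in\Gamma^\ell$. Thus $p=(1+2\Delta)\ell h$ and $\log q=O(\ell)$.

Fix a maximum cut $z$. Each coordinate $\xi$ of $Ut_{js}(z)$ is a linear combination of independent random signs and has variance at most 1. Hence $\mathbb E\xi^4\le3$. Also $\operatorname{dist}(\xi,\Gamma)^2\le(1+\xi^4)/T^2$. There are $R\ell h\le8\Delta M$ coordinates, so the expected sum of squared distances is at most $32\Delta M/T^2\le\alpha M/4$. With probability at least $1/2$, therefore,
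$$\max\Phi\ge\max\operatorname{cut}-\alpha M/2.\tag{8}$$

Apply Lemma 3 with $\theta=\alpha M/(2pW)$. Since $p\log(4pq)=O(M\log M)$, both (3) and (8) hold with the stated probability. In this event write $a^*=(z^*,y^*)$. We have $0\le\theta w\le\alpha M/2$, and so
$$\operatorname{cut}(z^*)\ge\Phi(a^*)\ge\max\Phi-\alpha M/2\ge\max\operatorname{cut}-\alpha M .$$

It remains to write $\Phi+\theta w$ as a sum over pairs of blocks. A part meets at most one edge of class $j$. Its interaction with the block $(j,i)$ in the first expression of (7) is therefore at most $2T/\sqrt h$ in modulus. The terms that depend on a single block, including its weight, total $O(\ell)$. Spread them equally over the $p-1$ ordered pairs beginning with that block. This adds $O(1/h)$ to each pair.

Consequently $F=c_1\sqrt h\,(\Phi+\theta w)$ defines a labelling problem for a small rational constant $c_1>0$. By (3) and $\psi(d)\le2pd$, the labelling $a^*$ has strength
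$$\frac{c_1\sqrt h\,\theta}{4p}=\frac{c_1\alpha M\sqrt h}{8p^2W}=\Omega\Bigl(\frac1{W\sqrt h}\Bigr).\qquad\square$$

Lemma 5 guarantees only a strength of order at most $1/W$. The second construction brings the strength close to 1. We guess a small amount of information about the isolated cut, which turns its optimality into exact consistency conditions. We then repeat these conditions in parallel. The analysis of the repetition is an agreement argument in the spirit of Feige and Kilian [21].

**Lemma 6.** *Fix $\sigma\in(0,1)$. There is a randomized construction of a labelling problem with $p\ge M$ and $\log(pq)=O(W^3\sqrt M)$, running in time polynomial in $pq$, with the following property. With probability at least $\exp(-O(M\log M/W))$, some labelling has strength $\sigma$, and a good cut can be read from it.*

*Proof.* **Step 1: legal words.** Use the partition with $h=1$, so that $R=\Theta(\sqrt M)$. Encode a cut by an $R\times R$ array over an alphabet of four symbols. If an edge of class $j$ meets part $i$, cell $(i,j)$ records the signs of its ends lying in that part. All other cells, including those with $i>\ell$, hold a fixed symbol.

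A *word* of a row or column is a content that it takes for some cut. Any choice of one word for each row gives the array $Z$ of a cut. A column word determines its *count*, the number of cut edges in the class. The counts of two words of the same column differ by at most their Hamming distance. The sum of the counts of $Z$ is $\operatorname{cut}(Z)$.

Apply Lemma 3 with the rows as blocks, their words as labels, $\Phi=\operatorname{cut}$ and $\theta=\alpha M/(RW)$. With probability at least $\exp(-O(M/W))$ some array $Z^*$ satisfies (3). Its cut is good, because $0\le\theta w\le\alpha M$.

Colour all strings of length $R$ greedily so that distinct strings at distance less than $R/W$ get different colours. At most $(4R)^{R/W}$ colours are needed. Now guess, uniformly at random, the colour and weight of every row of $Z^*$, and the colour and count of every column. All guesses are correct with probability at least
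$$(4R)^{-2R^2/W}(W+1)^{-R}(R+1)^{-R}=\exp(-O(M\log M/W)).$$
A word is *legal* if it matches the guesses for its row or column. In the analysis we assume that (3) holds and all guesses are correct. Then the following statements are true.

**(A)** The words of $Z^*$ are legal. Two distinct legal words of the same row or column differ in at least $R/W$ cells.

**(B)** If $Z$ has legal rows, $Z'$ has legal columns, and they differ in at most $\zeta R^2$ cells, then $Z$ differs from $Z^*$ in $O(\zeta WR)$ rows.

Statement (A) follows from the colouring. For (B), the weights give $w(Z)=w(Z^*)$, and the counts give $\operatorname{cut}(Z)\ge\operatorname{cut}(Z^*)-\zeta R^2$. By (3), at most $\zeta R^2/\theta$ rows differ.

**Step 2: agreement of tuples.** Put $t=W^3$ and $\omega=e^{-W^2}$, and fix a small constant $\eta>0$. A *row tuple* is a sequence of $t$ row indices, with a legal word attached to each term. A *column tuple* is defined likewise. A word is *true* if it is the corresponding word of $Z^*$, and a tuple is true if all its words are.

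A row word and a column word *agree* if they have the same symbol in their common cell. Agreement with a tuple means agreement with all its words. By (A), two distinct legal words of one row both agree with a random column tuple with probability at most
$$(1-1/W)^t\le\omega,\tag{9}$$
provided that the index sequence of the tuple is uniform on $[R]^t$. The same holds with rows and columns exchanged.

*Claim. Take independent random row and column tuples whose index sequences are uniform on $[R]^t$. The probability that they agree and are not both true is at most $3\eta$.*

Suppose the contrary. Form the bipartite graph of tuples whose edges are the agreeing pairs that are not both true. Measure its two sides by the given distributions. Repeatedly delete a vertex whose remaining neighbours have measure less than $\eta$. This removes edges of total measure at most $2\eta$. We are left with a nonempty graph $\mathcal G$ in which every neighbourhood has measure at least $\eta$.

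Let $\mathcal L_i$ be the set of words of row $i$ that occur in tuples of $\mathcal G$, and let $J=\lceil2/\eta\rceil$. Each word of $\mathcal L_i$ agrees with column tuples of measure at least $\eta$. If there were $J$ such words, then (9) and inclusion–exclusion would give $1\ge J\eta-J^2\omega$, which is false for large $M$. Thus $|\mathcal L_i|<J$.

Call a column tuple *ambiguous* if it agrees with two words of some $\mathcal L_i$. By (9), the ambiguous tuples have measure at most $RJ^2\omega<\eta/2$. We show that every unambiguous column tuple $b$ of $\mathcal G$ is true.

Define $\zeta=O(1/t)$ by $(1-\zeta)^t=\eta^2/2$. Since index sequences are uniform, any set of tuples of measure at least $\eta^2/2$ involves at least $(1-\zeta)R$ different indices. In particular, the set $I$ of rows occurring in the neighbours of $b$ has size at least $(1-\zeta)R$. As $b$ is unambiguous, each row of $I$ occurs there with only one word. Form an array $Z$ from these words, and take its other rows from $Z^*$.

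For a random column tuple $b'$, the expected measure of the common neighbours of $b$ and $b'$ in $\mathcal G$ is at least $\eta^2$. So the set $\mathcal B$ of those $b'$ for which this measure is at least $\eta^2/2$ has measure at least $\eta^2/2$. For $b'\in\mathcal B$ the common neighbours involve at least $(1-\zeta)R$ rows. Hence each word of $b'$ coincides with the corresponding column of $Z$ in at least $(1-\zeta)R$ cells.

The tuples of $\mathcal B$ involve at least $(1-\zeta)R$ columns. Form $Z'$ by choosing one of their words for each such column, and take the other columns from $Z^*$. The arrays $Z$ and $Z'$ differ in at most $2\zeta R^2$ cells. By (B), $Z$ differs from $Z^*$ in $O(R/W^2)$ rows.

Every word of $b$ coincides with $Z$ in the rows of $I$. It therefore differs from the true word in $\zeta R+O(R/W^2)<R/W$ cells. By (A), the tuple $b$ is true.

It follows that any row tuple $a$ of $\mathcal G$ has true neighbours of measure at least $\eta/2>\omega$. These neighbours agree with each word of $a$ and also with the true word of the same row. By (9), $a$ is true. So $\mathcal G$ has an edge joining two true tuples. This contradiction proves the claim.

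**Step 3: the labelling problem.** A block is a pair consisting of a sequence of $t$ rows and a sequence of $t$ columns, so $p=R^{2t}$. Its labels are the pairs (row tuple, column tuple) on these indices, together with two dummy labels. We may take $q=4^{2tR}+2$. The payoff of two labels is $+1$ if neither is a dummy and the row tuple of each agrees with the column tuple of the other. Otherwise it is $-1$.

Let $a^*$ consist of true tuples. All its payoffs are $+1$, and it determines $Z^*$. Let $a$ differ from $a^*$ in $d$ blocks, which we call wrong. There are $\psi(d)-d$ ordered pairs of distinct blocks of which at least one is wrong. If $e$ of these pairs have payoff $+1$, then
$$F(a^*)-F(a)=2(\psi(d)-d-e).$$

By (9), a wrong label has payoff $+1$ with at most $\omega p$ labels of $a^*$. So the pairs with exactly one wrong block contribute at most $2\omega pd$ to $e$.

For pairs of wrong blocks, replace the dummy labels of $a$ by true ones, and choose two blocks independently and uniformly. Apply the claim to the row tuple of the first block and the column tuple of the second, and then with the blocks exchanged. This shows that at most $6\eta p^2$ pairs of wrong blocks have payoff $+1$. Their number is also at most $d^2$, and hence at most $\sqrt{6\eta}\,pd$.

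Since $pd\le\psi(d)$, the labelling $a^*$ has strength $1-1/p-2\omega-\sqrt{6\eta}$. This exceeds $\sigma$ when $\eta$ is small and $M$ is large. □

## 5. THE LOWER BOUND

A function $\rho:\mathbb N\to(0,1)\cap\mathbb Q$ is called a *scale* if it is nonincreasing, is computable in time polynomial in $N$, and satisfies $\inf_N\rho(2N)/\rho(N)>0$. Examples are the rational constants in $(0,1)$ and suitably rounded versions of $(\log N)^{-\beta}$ and $N^{-\beta}$ for rational $\beta>0$. Put
$$\Lambda(N)=\min\{N,\ \rho(N)^{-2}\log^2N\}.$$

**Theorem 2.** *Assume rSH. Let $\rho$ be a scale and $0<\gamma<1$. No bounded-error randomized algorithm with running time $\exp(O(\Lambda(N)^{1-\gamma}))$ performs either of the following tasks for normalized quadratic assignment problems of order $N$.*

1. *Find the optimum, given that $\rho_2\ge\rho(N)$.*
2. *Distinguish the case $\rho_2\ge\rho(N)$ from the case $\rho_2=0$.*

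*Proof.* Choose $\delta$ in Section 4 so that $(1+12\delta)(1-\gamma)<1$. Let $N_0$ be the least power of 2 with $\Lambda(N_0)\ge MW^{12}$, and put $\rho_0=\rho(N_0)$. The function $\Lambda$ is nondecreasing, $\Lambda(2N)=O(\Lambda(N))$, and $\Lambda(N)\ge\log^2N$ for $N\ge16$. Hence
$$\Lambda(2N_0)=O(MW^{12}),\qquad N_0\ge MW^{12},\qquad\rho_0\sqrt M\,W^6\le\log N_0=O(\sqrt M\,W^6).\tag{10}$$
We first choose a construction whose size and strength $\sigma$ satisfy
$$2pq\le N_0,\qquad\sigma\,\frac{p-1}{p+1}\ge\rho_0.\tag{11}$$

Suppose that $\rho_0\ge W^{-2}$. Use Lemma 6 with a constant $\sigma\in(\rho(1),1)$. By (10), $\log N_0\ge W^4\sqrt M$, so (11) holds for large $M$.

Suppose that $\rho_0<W^{-2}$. Use Lemma 5, taking for $h$ the largest power of 4 not exceeding $\min\{M,\rho_0^{-2}W^{-4}\}$. The strength is $\Omega(W\rho_0)$, which gives the second inequality of (11). Furthermore,
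$$p=O(M)=O\bigl(N_0^{1/(1+12\delta)}\bigr),\qquad\log q=O(1+\rho_0W^2\sqrt M)=O(1+W^{-4}\log N_0).$$
This gives the first inequality.

In both cases apply Lemma 4 with $q'=\lceil N_0/p\rceil\ge2q$ in place of $q$. We obtain a quadratic assignment problem of order $N=pq'\in[N_0,2N_0]$. With probability at least $\exp(-O(M\log M/W))$ it has $\rho_2\ge\rho_0\ge\rho(N)$, and its optimum yields a good cut.

Assume that an algorithm for task 1 exists. Repeat the construction $\exp(O(M\log M/W))$ times. Run the algorithm on each problem, stopping it at its time bound, and keep the largest cut obtained. This cut is good with probability at least $2/3$. By (10), the logarithm of the total time is
$$O\bigl(M^{1-\delta}\log M+M^{1/2+6\delta}+M^{(1+12\delta)(1-\gamma)}\bigr).$$
This is $O(M^{1-\gamma'})$ for some $\gamma'>0$, contrary to rSH.

Now assume that an algorithm for task 2 exists. It suffices to recover a labelling $a^*$ of strength $\sigma$ whenever the construction produces one. For a block $i$ and a label $\beta\in\Sigma_i$, add a second copy of $\beta$ to $\Sigma_i$, and apply Lemma 4 with the same $q'$. If $\beta=a_i^*$, there are two optimal labellings, so $\rho_2=0$. Otherwise $a^*$ keeps its strength, so $\rho_2\ge\rho(N)$. Thus at most $pq$ calls, each repeated $O(\log N)$ times to reduce the error, determine $a^*$. We reach the same contradiction. □

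**Corollary 2.** *Let $\rho$ be a scale. For normalized quadratic assignment problems consider three tasks: finding an optimum when $\rho_1\ge\rho(N)$, finding it when $\rho_2\ge\rho(N)$, and computing $\rho_2$ within $\rho(N)/3$. Each can be done in time $\exp(O(\Lambda\log\Lambda))$. Under rSH, none can be done in time $\exp(O(\Lambda^{1-\gamma}))$ for any $\gamma>0$.*

*Proof.* For the upper bound, enumerate all $N!$ assignments if $\Lambda=N$, and use Theorem 1 and Corollary 1 otherwise. The lower bound follows from Theorem 2, since $\rho_1\ge\rho_2$ by Property 3. □

In this sense, under rSH, the complexity of all three tasks is as follows.

| Radius or accuracy $\rho$ | Complexity |
|---|---|
| any constant in $(0,1)$ | $\exp((\log N)^{2+o(1)})$ |
| $(\log N)^{-\beta}$, $\beta>0$ | $\exp((\log N)^{2+2\beta+o(1)})$ |
| $N^{-\beta}$, $0<\beta<1/2$ | $\exp(N^{2\beta+o(1)})$ |
| $N^{-\beta}$, $\beta\ge1/2$ | $\exp(N^{1+o(1)})$ |

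The lower bound is proved for the general form of the quadratic assignment problem. We do not claim it for the Koopmans–Beckmann form or for $X=\mathbf E^n$.

Our next corollary concerns the question of [11]. In a *free game* the blocks (questions) are divided between two players. Its *value* is the maximum, over labellings, of the average payoff of a pair of blocks belonging to different players.

**Corollary 3.** *Assume rSH, and let $\rho$ be a scale tending to zero. For no $\gamma>0$ can a bounded-error randomized algorithm, given $N$ and a free game with at most $N$ labels in total, estimate its value within $\rho(N)$ in time $N^{O(1)}\exp(O(\Lambda(N)^{1-\gamma}))$.*

*Proof.* Choose $\delta$, $N_0$ and $\rho_0$ as in Theorem 2. Let $h$ be the largest power of 4 not exceeding $\min\{M,c^2\rho_0^{-2}\}$, where $c>0$ is a small constant. Take the function (7), with no weights. Give the parts to one player and the auxiliary blocks to the other. Spread each term that depends only on an auxiliary block equally over the parts.

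After multiplication by $c_1\sqrt h$ we obtain a free game whose value is a known multiple, of order $1/(M\sqrt h)$, of $\max\Phi$. Here $p=O(M)$ and $\log q=O(1+\rho_0\sqrt M)$, so $pq\le N_0$ by (10). An estimate of the value within $\rho_0$ gives $\max\Phi$ within $O(cM)\le\alpha M/5$. We always have $\max\Phi\le\max\operatorname{cut}$, and (8) holds with probability at least $1/2$. A constant number of repetitions therefore decides (6). By (10), this contradicts rSH. □

We close with an example showing that in case (b) of Theorem 1 a linear optimization oracle alone is not enough, even for a radius close to 1.

Fix an integer $J\ge5$, and let $\nu$ be a multiple of $J$. Divide $n=2J^2\nu$ coordinates into $J$ equal groups, and identify Boolean vectors with sets. Let $X_0$ consist of the $\nu$-element sets that have at most $\nu/J$ elements outside some one group. Let $x^*$ be a uniformly random set with $\nu/J$ elements in every group, and put $X=X_0\cup\{x^*\}$.

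Take $m=1$ and $b_1=0$. Let the entries of $A_1$ be $1$ within groups and $-1$ between groups. Then
$$f_1(x^*)=(2/J-1)\nu^2,\qquad f_1(x)\ge(1-4/J)\nu^2\quad(x\in X_0),\qquad D\le2\nu^2+2\nu .$$
Hence $\rho_2\ge1-4/J$.

For a fixed linear objective, let $S$ be the set of its $J\nu$ cheapest coordinates. Some group contains at least $\nu$ of them. If $|x^*\cap S|\le\nu/J$, replace the elements of $x^*\setminus S$ by unused elements of $S$ from that group. This gives a point of $X_0$ that costs no more than $x^*$. Since $\mathbb E|x^*\cap S|=\nu/(2J)$, Hoeffding's inequality for sampling without replacement shows that $x^*$ is strictly cheaper than all of $X_0$ with probability at most $\exp(-\nu/(2J^2))$.

Let the oracle break ties by a fixed order in which $X_0$ comes first. Until it returns $x^*$, its answers are those for the set $X_0$ and do not depend on $x^*$. Count the algorithm's output $x$ as one more query, with objective $-x$. By the union bound, any algorithm that finds $x^*$ with probability at least $1/2$ needs $e^{\Omega(n)}$ oracle calls.
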